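# When Graph Structure Is Needed for Classification: Recovery Thresholds Independent of the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi gave a deterministic recovery guarantee for a convex problem that couples a graph with convex node losses. For $K$ balanced classes, it needs a misconnection rate $p<1/4$. At fixed $p$, it also needs a separation ratio $\sigma$ that grows linearly in $K$. We remove both restrictions. With the same objective and valid linear constraints on the atoms, the perfect recovery solution is the unique minimizer whenever $\sigma>\min\{2+4p,4\}$ and the node weight is suitably chosen, for every $K$ and $p$. We also determine the exact threshold over all estimators, uniformly in $K$. It equals $3-2p-\sqrt{1-4p}$ for $0<p\le1/4$, $2+8p^2$ for $1/4\le p\le1/2$, and $4$ beyond. Node information alone needs $\sigma\ge4$, so the graph lowers the threshold exactly when $p<1/2$. The convex guarantee is optimal as $p\to0$ and for $p\ge1/2$, and is within a factor $1.31$ in between.

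## 1 Introduction

In transductive node classification, a learner sees a graph together with features and some labels, and must assign every node to a class. The graph and the node information may each be too noisy to do this separately. The question is then: *how much weaker can the node information be when a graph is available?*

Shahriari-Mehr et al. [1] study this question without a generative model. They describe the graph by a misconnection rate $p$, and the node losses by a separation $R$, a growth coefficient $\zeta$ and a residual variability $r$. Once the weight between the two sources is tuned, their main theorem depends on the losses through the *separation ratio*
$$\sigma:=R/(\zeta r^2).$$

That theorem does not apply for $p\ge1/4$, and at fixed $p$ it needs $\sigma$ of order $K$. Moreover, outside its graph-only regime it always needs $\sigma>4$. We show that, without fusion, such node losses already determine the partition by themselves. Our contributions are the following.

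- **A convex guarantee for every $K$ and $p$.** We keep the objective of [1] and impose the class size on each atom. Recovery then holds for $\sigma>\min\{2+4p,4\}$, with uniqueness and an error bound. Every instance certified by [1, Thm. 5.1] remains certified (Thm. 5.1 and Cor. 5.2).
- **The exact threshold.** We find the smallest $\sigma$ at which the partition is identifiable for every $K$ (Thm. 4.2). The convex problem recovers instances on which each source alone is ambiguous (Cor. 5.3).
- **The optimal constant for strongly convex losses.** The required separation-to-variability ratio falls from order $\sqrt K/m$ to $2/m$, which no estimator can improve uniformly in $K$ (Thms. 5.4 and 5.5).

**Paper roadmap.** Sec. 3 fixes the parameters and examines the known guarantee. Sec. 4 gives the thresholds that apply to all estimators. Sec. 5 presents the tightened convex problem and its guarantees. The proofs are in Apps. A–D.

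## 2 Related work

**Graph clustering.** Jalali and Srebro [2] prove deterministic recovery in terms of the largest fraction of disagreements between a node and a cluster, which is the rate $p$ used here. They also show that the correlation clustering objective can tolerate only rates of order $1/K$.

**Size-constrained clustering.** Amini and Levina [3] use row-sum constraints for balanced block models. Li et al. [4] analyze that relaxation for $k$-means under a proximity condition containing a factor $\sqrt K$. Rujeerapaiboon et al. [5] combine cardinality constraints with McCormick inequalities [6, 7]. They recover balanced clusters when all cluster diameters are smaller than all distances between clusters. Our atom constraints are taken from this line of work. What is new is their analysis for general convex losses together with a graph.

**Covariate-assisted graph clustering.** Contextual block models [8] and covariate-regularized semidefinite programs [9] combine both sources under probabilistic assumptions. The closest work is [1]. We use its objective, its data parameters and its choice of fusion subgradients. In place of its spectral certificate, we use node-level dual variables and a variance inequality.

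## 3 Problem setup: Data parameters and the unified problem

### 3.1 Data parameters

There are $n=KN$ nodes in $K\ge2$ classes $\mathcal C_1,\dots,\mathcal C_K$ of size $N$. The adjacency matrix $A\in\{0,1\}^{n\times n}$ is symmetric, with $A_{vv}=1$. The features and any label of node $v$ enter through a proper closed convex loss $f_v$ on $\mathbb R^d$. Write $\Theta_f=\bigcap_v\operatorname{dom}f_v$. Vector norms are Euclidean.

**Graph parameters.** Let $\bar n_{v,j}$ count the non-neighbors of $v$ in $\mathcal C_j$ if $v\in\mathcal C_j$, and its neighbors in $\mathcal C_j$ otherwise. The partition has *rate* $p\in[0,1]$ if $\bar n_{v,j}\le pN$ for all $v,j$.

The parameter of [1] is $p_{\max}=\max_{i,j}(\bar\rho_{ij}+2\delta_{ij})$. Here $\bar\rho_{ij}$ is the mean of $\bar n_{v,j}/N$ over $v\in\mathcal C_i$, and $\delta_{ij}$ is the largest absolute deviation from that mean. The partition always has rate $p_{\max}$, and rate $p$ implies $p_{\max}\le3p$. Our guarantees assume only rate $p$, while our counterexamples satisfy $p_{\max}\le p$.

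**Node parameters.** Fix a fusion weight $\gamma\ge0$. As in [1], the biased centroids are distinct points $\theta_i^\star\in\Theta_f$ with subgradients $s_v\in\partial f_v(\theta_i^\star)$, $v\in\mathcal C_i$, such that
$$\frac1N\sum_{v\in\mathcal C_i}s_v=-\omega_i,\qquad \omega_i:=\frac\gamma K\sum_{j\ne i}\frac{\theta_i^\star-\theta_j^\star}{\|\theta_i^\star-\theta_j^\star\|}.$$
For $v\in\mathcal C_i$, put $D_v(\theta)=f_v(\theta)-f_v(\theta_i^\star)-\langle s_v,\theta-\theta_i^\star\rangle$. We assume the hypotheses of [1, Thm. 5.1], with $\rho,R\ge0$ and $0<\zeta<\infty$:

- **(V) Variability.** $\|s_u-s_v\|\le\rho$ whenever $u$ and $v$ share a class.
- **(G) Growth.** $\|\theta-\theta_i^\star\|^2\le4\zeta D_v(\theta)$ for $v\in\mathcal C_i$ and $\theta\in\Theta_f$.
- **(S) Separability.** For each $\theta\in\Theta_f$, at most one class has a node with $D_v(\theta)\le R$.

The residual variability is $r=(\rho-\gamma/K)_+$. For $r>0$ we set $\sigma=R/(\zeta r^2)$.

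### 3.2 The unified problem and its limits

Let $\mathcal X$ be a set of positive semidefinite $n\times n$ matrices, and let $\mu>0$. Over finite families of atoms $(X^a,\theta^a)\in\mathcal X\times\Theta_f$ with weights $\lambda_a>0$, consider
$$
\begin{gathered}
\min\ \Phi:=\|L-A\|_1+\mu n\Big(\sum_a\lambda_a\sum_vX^a_{vv}f_v(\theta^a)+\frac\gamma n\sum_{u<v}\|\theta_u-\theta_v\|\Big)\\
\text{s.t.}\quad L=\sum_a\lambda_aX^a,\quad \theta_v=\sum_a\lambda_aX^a_{vv}\theta^a,\quad L_{vv}=1,\quad 0\le L_{uv}\le1 .
\end{gathered}\tag{1}
$$
The norm $\|\cdot\|_1$ is entrywise, and the problem is convex in the weights. The *unified problem* of [1] uses rank-one atoms. By spectral decomposition, this is the same as allowing all positive semidefinite matrices.

The *perfect recovery solution* gives weight one to each atom $(\mathbf 1_{\mathcal C_i}\mathbf 1_{\mathcal C_i}^\top,\theta_i^\star)$. Denote its matrix by $L^\star$ and its value by $\Phi^\star$.

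**The known guarantee.** Let $p=p_{\max}<1/4$, $b=p/(1-p)$ and $t=(\sqrt{K\mu R}-\sqrt{1-4p})_+^2$. Let $s_0$ be the largest root of $s^2+(t-(K-2)b)s-(K-1)b^2$. By [1, Thm. 5.1], the perfect recovery solution minimizes the unified problem if
$$K\mu\zeta r^2\le1-4p-s_0.\tag{2}$$
The graph-only threshold $p_K^\star\sim1/(K+4)$ of [1] is the solution in $(0,1/4)$ of $(K-1)b=1-4p$.

**Proposition 3.1.**

*(a) If $p_K^\star<p<1/4$, $r>0$ and (2) holds for some $\mu$, then*
$$\sigma\ge\Big(1+\sqrt{\tfrac{(K-1)p}{(1-p)(1-4p)}}\Big)^2>4 .$$

*(b) For every $p>1/4$ there is a graph with $p_{\max}\le p$ on which the perfect recovery solution does not minimize the unified problem, whatever the losses, $\mu$ and $\gamma$.*

*(c) Let $K>N\ge2$, $p=1/N$ and $\gamma=0$. There is an instance with $p_{\max}=p$, satisfying (V), (G) and (S) for every $0\le\sigma<(Kp-1)/4$, on which the unified problem fails for every $\mu$.*

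In (b) and (c), the better solutions are actual partitions with the wrong class sizes. Hence no relaxation of this objective that admits all partitions can remove the bound $1/4$ or the growth in $K$.

## 4 Exact thresholds for the single-source and combined regimes

We first ask what any estimator can do. Since $\gamma$ is a tuning parameter and not part of the data, this section takes $\gamma=0$, so that $\sigma=R/(\zeta\rho^2)$.

**Definition 4.1.** Given $(A,\{f_v\})$ and $(p,\rho,\zeta,R)$, a partition into $K$ classes of size $N$ is *admissible* if it has rate $p$ and satisfies (V), (G) and (S) for some centroids and subgradients.

A unique admissible partition can be found by exhaustive search. If there are two, every estimator fails on one of them, even if it knows all the parameters. Define
$$\psi(p):=\begin{cases}3-2p-\sqrt{1-4p},&0<p\le1/4,\\ 2+8p^2,&1/4\le p\le1/2,\\ 4,&1/2\le p\le1.\end{cases}$$

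**Theorem 4.2.** *Let $p\in(0,1]$ and $\rho,\zeta,R>0$.*

*(a) If $\sigma\ge\psi(p)$, then for all $K$, $N$ and $d$, any data have at most one admissible partition.*

*(b) If $\sigma<\psi(p)$, then for every sufficiently large $K$ there are data with two admissible partitions, both with $p_{\max}\le p$.*

Part (b) shows in particular that the graph alone is ambiguous at any fixed $p>0$ when $K$ is large. At $p=1$ the graph imposes no restriction, which gives the other single-source regime.

**Corollary 4.3 (Node-information-only regime).** *Node information alone guarantees identifiability for every $K$ if and only if $\sigma\ge4$. A graph of rate $p>0$ lowers this threshold if and only if $p<1/2$.*

By Prop. 3.1(a), every instance certified by (2) at $\gamma=0$ therefore either lies in the graph-only regime of [1] or is identifiable without the graph.

## 5 Convex recovery from both sources jointly

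### 5.1 The tightened problem

For a matrix $X$, write $x_v=X_{vv}$ and $x=(x_v)_v$. The *tightened problem* is (1) with $\mathcal X$ equal to
$$\mathcal X_N:=\big\{X\succeq0:\ \operatorname{tr}X=N,\ \ X\mathbf 1=Nx,\ \ (x_u+x_v-1)_+\le X_{uv}\le x_v\ \ \forall u,v\big\}.\tag{3}$$
This convex set contains $\mathbf 1_S\mathbf 1_S^\top$ for every set $S$ of $N$ nodes, so the perfect recovery solution stays feasible. Taking $u=v$ shows that $0\le x_v\le1$. The only new input is the number of classes.

### 5.2 Recovery guarantee

The next theorem is our main result. It places no upper limit on $p$, and $K$ enters only through the tunable product $K\mu$.

**Theorem 5.1.** *Suppose that the partition has rate $p\in[0,1]$ and that (V), (G) and (S) hold, for any $\gamma\ge0$. Put $B=K\mu\zeta r^2$ and*
$$\varepsilon:=K\mu R-\max\big\{2(1+p)B+8p,\ \ 4B-8(1-2p)\big\}.\tag{4}$$
*If $\varepsilon>0$, then the perfect recovery solution is the unique minimizer of the tightened problem, and every feasible point satisfies*
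$$\Phi-\Phi^\star\ge\frac\varepsilon8\,\|L-L^\star\|_1 .$$
*The perfect recovery solution is also a minimizer whenever $p=p_{\max}<1/4$ and (2) holds.*

Written as a residual budget, the condition $\varepsilon>0$ reads
$$K\mu\zeta r^2<\min\Big\{\frac{K\mu R-8p}{2(1+p)},\ \ \frac{K\mu R}4+2(1-2p)\Big\}.$$
This budget grows linearly with the separation, whereas the budget in (2) never exceeds $1-4p$.

**Corollary 5.2 (Tuned weight).** *Let $r>0$. The tightened problem has the perfect recovery solution as its unique minimizer in each of these cases:*

*(a) $\sigma>2+4p$ and $\mu=4/(K\zeta r^2)$;*

*(b) $\sigma>4$ and $\mu$ is sufficiently large.*

*Moreover, $\min\{2+4p,4\}<1.31\,\psi(p)$ for all $p\in(0,1]$.*

The convex threshold agrees with $\psi(p)$ as $p\to0$ and for all $p\ge1/2$. The table compares the required ratios $\sigma$.

| Rate $p$ | 0.05 | 0.15 | 0.25 | 0.40 |
|---|---|---|---|---|
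| Condition (2), $K=100$ | $>12.6$ | $>57.8$ | no guarantee | no guarantee |
| Cor. 5.2, every $K$ | 2.2 | 2.6 | 3 | 3.6 |
| Exact threshold $\psi(p)$ | 2.006 | 2.068 | 2.5 | 3.28 |

**Corollary 5.3 (Combined regime).** *Let $\gamma=0$, $0<p<1/2$ and $2+4p<\sigma<4$. For every sufficiently large $K$ there is an instance on which all of the following hold:*

- *a second balanced partition also has rate $p$;*
- *a second balanced partition also satisfies (V), (G) and (S), with the same constants;*
- *the tightened problem, tuned as in Cor. 5.2(a), recovers the true partition.*

### 5.3 Strongly convex losses: the optimal SVR

Let $d_{\min}=\min_{i\ne j}\|\theta_i^\star-\theta_j^\star\|$. The separation-to-variability ratio of [1] is $\mathrm{SVR}=d_{\min}/\rho$, evaluated here at $\gamma=0$.

**Theorem 5.4.** *Suppose that the partition has rate $p$, that (V) holds, and that each $f_v$ is $m$-strongly convex. The perfect recovery solution is the unique minimizer of the tightened problem if*
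$$K\mu\,(m^2d_{\min}^2-4r^2)>32\,mp.\tag{5}$$
*In particular, with $\gamma=0$ and $\mu$ large, $\mathrm{SVR}>2/m$ suffices for every $K$ and every graph.*

**Theorem 5.5.** *For every $p>0$ and $c<2$ there are $K$, a graph, and losses $f_v(\theta)=\frac m2\|\theta-\xi_v\|^2$ with two balanced partitions, each having $p_{\max}\le p$ and $\mathrm{SVR}>c/m$.*

At fixed $p$, the threshold of [1, Cor. 5.6] has order $\sqrt K/m$. In the example given there, $K=10$ and $p=0.15$, it is $9.6/m$. For quadratic losses, the condition of [5] is ensured by $\mathrm{SVR}>3/m$. Thm. 5.5 also shows that the measure of separation matters: in the worst case over $K$, a noisy graph lowers the threshold on $\sigma$ but not the threshold on the SVR.

**Conclusion.** Imposing the class size on the atoms gives a joint guarantee that holds at every misconnection rate and does not deteriorate with $K$. It covers instances on which both sources are necessary. Some limits remain. Like [1, Thm. 5.1], our results assume balanced classes and concern a problem with infinitely many atoms, and we make no running-time claim. We have not shown that the tightened problem attains $\psi(p)$ for $0<p<1/2$, and the threshold at a fixed $K$ may be smaller than $\psi(p)$.

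## A Proofs for the Unified Problem

### A.1 Proof of Proposition 3.1

**Part (a).** Put $a_0=1-4p$ and $B=K\mu\zeta r^2>0$. Condition (2) and $p>p_K^\star$ give $0<s_0\le a_0-B<a_0<(K-1)b$. By the equation defining $s_0$,
$$t=\frac{((K-1)b-s_0)(s_0+b)}{s_0}\ge(K-1)b-a_0+B>0 .$$
Hence $\sqrt{K\mu R}=\sqrt{a_0}+\sqrt t$. Dividing by $\sqrt B$ and using $B<a_0$,
$$\sqrt\sigma\ge1+\sqrt{1+\frac{(K-1)b-a_0}{a_0}}=1+\sqrt{\frac{(K-1)b}{a_0}}>2 .$$

**Part (b).** Choose a rational $p'$ with $1/4<p'\le\min\{p,1/2\}$, and an even $N$ with $p'N$ an integer. Start from $A=L^\star$ and delete a $p'N$-regular bipartite graph between two halves of $\mathcal C_1$. Then $p_{\max}=p'$.

Replace the atom of $\mathcal C_1$ by the atoms of its two halves, both with parameter $\theta_1^\star$. The loss and fusion terms do not change. The graph term changes by $2(N^2/4-p'N^2)<0$.

**Part (c).** The nodes are the pairs $(i,k)\in[K]\times[N]$, with class $i$. Two nodes are adjacent when they share a coordinate, so $p_{\max}=1/N$. With standard basis vectors $e_i\in\mathbb R^K$ and $e_k\in\mathbb R^N$, let
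$$f_{(i,k)}(\theta)=\tfrac12\|\theta-(\Delta e_i,e_k)\|^2,\qquad\Delta^2=K/N-1 .$$
Then $\rho^2=2$ and $\zeta=1/2$, so $\sigma=R$. The centroids are at distance $\sqrt2\Delta$, so (S) holds for every $R<\Delta^2/4$.

Consider the true partition, the partition into singletons, and the partition by second coordinate. Give each part its mean as parameter. Their values of $\Phi/n$ are, respectively,
$$K-1+\tfrac{\mu n}2\big(1-\tfrac1N\big),\qquad K+N-2,\qquad N-1+\tfrac{\mu n}2\Delta^2\big(1-\tfrac1K\big).$$
If $\mu n>2N$, the second is smaller than the first. If $\mu n\le2N$, the third is less than $N-1+N\Delta^2=K-1$, and so is smaller than the first. ∎

## B Proofs for the Exact Thresholds

The function $\pi(\alpha)=\alpha\max\{1-\alpha,\frac12\}$ increases strictly from $0$ to $1/2$ on $[0,1]$. Let $\alpha_p$ be the largest $\alpha\in[0,1]$ with $\pi(\alpha)\le p$. Then $\alpha_p=(1-\sqrt{1-4p})/2$ for $p\le1/4$, and $\alpha_p=\min\{2p,1\}$ otherwise. In all cases,
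$$\psi(p)=2+2\alpha_p^2 .$$

### B.1 Proof of Theorem 4.2(a)

Suppose that two different partitions are admissible, and use primes for the second. Let $U\neq\emptyset$ be the set of nodes whose two classes differ as sets. It is a union of classes of either partition.

**Step 1: the graph bounds the overlaps.** Suppose $I=\mathcal C_i\cap\mathcal C'_j$ has size $\alpha N$ with $0<\alpha<1$, and put $J=\mathcal C_j'\setminus I$. Count the non-edges between $I$ and $J$. By the rate of the first partition there are at least $|J|(\alpha-p)N$. By the rate of the second there are at most $pN\min\{|I|,|J|\}$. Thus
$$(1-\alpha)(\alpha-p)\le p\min\{\alpha,1-\alpha\}.$$
This gives $\alpha(1-\alpha)\le p$ and $\alpha\le2p$, so $\alpha\le\alpha_p$.

**Step 2: most nodes are far from one of their centroids.** Let $c_v$ and $c_v'$ be the two centroids assigned to $v$. Define
$$\mathcal M=\big\{v\in U:\max\{D_v(c_v'),D_v'(c_v)\}>R\big\}.$$
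If $\mathcal C_i\subseteq U$ and $u,v\in\mathcal C_i\setminus\mathcal M$, then $D_u'(\theta_i^\star)\le R$ and $D_v'(\theta_i^\star)\le R$. By (S) for the second partition, $u$ and $v$ share a class in it.

So $\mathcal C_i\setminus\mathcal M$ lies in a single intersection $\mathcal C_i\cap\mathcal C_j'$. This is a proper subset of $\mathcal C_i$ and has at most $\alpha_pN$ nodes. In particular, $\mathcal M\neq\emptyset$. The same reasoning applies with the partitions exchanged. The subgradients have mean zero on each class, so Lemma D.1(i), applied class by class, gives
$$\sum_{v\in\mathcal M}\big(\|s_v\|^2+\|s_v'\|^2\big)\le|\mathcal M|\,(1+\alpha_p^2)\rho^2.\tag{6}$$

**Step 3: these nodes have large subgradients.** With $z=c_v'-c_v$, the definitions give
$$D_v(c_v')+D_v'(c_v)=\langle s_v'-s_v,z\rangle .$$
By (G), both terms on the left are at least $\|z\|^2/(4\zeta)$. Each is therefore at most
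$$\|s_v'-s_v\|\|z\|-\frac{\|z\|^2}{4\zeta}\le\zeta\|s_v'-s_v\|^2\le2\zeta\big(\|s_v\|^2+\|s_v'\|^2\big).$$
For $v\in\mathcal M$, the right side thus exceeds $R$. Averaging and using (6) yields $R<2(1+\alpha_p^2)\zeta\rho^2$, that is, $\sigma<\psi(p)$. ∎

### B.2 Proof of Theorem 4.2(b)

Replacing each $f_v(\theta)$ by $\kappa_1f_v(\theta/\kappa_2)$ maps $(\rho,\zeta,R)$ to $(\kappa_1\rho/\kappa_2,\ \kappa_2^2\zeta/\kappa_1,\ \kappa_1R)$. We may therefore assume $\rho=1$, $\zeta=1/2$ and $R=\sigma/2$.

Choose a rational $\alpha\in(0,\alpha_p)$ with $\sigma<2+2\alpha^2$. Put $\beta=\max\{1-\alpha,\frac12\}$ and $p'=\alpha\beta<p$. Choose an integer $\ell\ge2$ so large that
$$\nu^2:=\alpha^2-1/\ell>0,\qquad\sigma<2(1+\nu^2),\qquad p'+15/\ell\le p .$$

**Step 1: the two partitions.** Call the elements $z\in\mathbb Z_3^\ell$ *sites*. Draw an arc $z\to z+u_k$ for each standard generator $u_k$. There are no loops and no pairs of opposite arcs.

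Take $N$ with $\alpha N$ and $(1-\alpha)N/\ell$ integers. Place $\alpha N$ nodes on each site and $(1-\alpha)N/\ell$ nodes on each arc. The class $\mathcal C_z$ consists of the nodes on $z$ and on the arcs leaving $z$. The class $\mathcal C_z'$ consists of the nodes on $z$ and on the arcs entering $z$. Both partitions have $3^\ell$ classes of size $N$.

**Step 2: the graph.** Join distinct nodes independently, with the following probabilities.

| Pair of nodes | Probability |
|---|---|
| Both on the same site | $(1-\beta)/\alpha$ |
| One on a site, one on an arc incident to it | $\beta$ |
| On arcs with a common tail or a common head, including the same arc | $(1-2p')/(1-\alpha)$ |
| On arcs where the head of one is the tail of the other | $0$ |
| Any other pair | $p'$ |

These lie in $[0,1]$, because $1-\alpha\le\beta\le1$ and $\alpha\le2p'\le1$. Reversing all arcs preserves the rule and exchanges the partitions, so it suffices to check the first partition.

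Ignoring the diagonal, the expected edge density from a site node into its own class is $(1-\beta)+(1-\alpha)\beta=1-p'$. For an arc node it is $\alpha\beta+(1-2p')=1-p'$.

A node on $z\to w$ has expected density $\alpha\beta=p'$ into $\mathcal C_w$. For any other node and any class not containing it, all probabilities equal $p'$, except on at most two arcs of that class.

Hence every $\bar n_{v,j}/N$ has expectation within $2/\ell$ of $p'$. By Hoeffding's inequality, each deviates from its expectation by more than $1/\ell$ with probability at most $2e^{-2N/\ell^2}$. There are $2K^2N$ such quantities for the two partitions. So for large $N$, some graph has all of them within $3/\ell$ of $p'$. Both partitions then satisfy
$$p_{\max}\le p'+3/\ell+2\cdot6/\ell\le p .$$

**Step 3: the losses.** Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, with indices modulo 3. Set
$$c_z=(e_{z_1},\dots,e_{z_\ell},\ \nu e_{z_1+\dots+z_\ell})\in\mathbb R^{3(\ell+1)} .$$
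For a large $\Omega>0$, define the convex losses
$$f_v(\theta)=\begin{cases}\frac12\|\theta-c_z\|^2+(\Omega+1)\|\theta-c_z\|,&v\text{ on the site }z,\\[2pt] \frac12\big\|\theta-\frac{c_z+c_w}2\big\|^2+\Omega\operatorname{dist}(\theta,[c_z,c_w])^2,&v\text{ on the arc }z\to w.\end{cases}$$
Both $\mathcal C_z$ and $\mathcal C_z'$ will have centroid $c_z$. We check the first partition. For the second, replace $u_k$ by $-u_k$.

**Step 4: conditions (V) and (G).** Let $g_k=(c_{z+u_k}-c_z)/2$, and let $\bar g$ be the mean of the $g_k$. Then $\|g_k\|^2=(1+\nu^2)/2$ and $\langle g_k,g_l\rangle=\nu^2/2$ for $k\ne l$. It follows that
$$\|g_k-g_l\|=1,\qquad\|\bar g\|^2=\tfrac{\alpha^2}2,\qquad\langle g_k-\bar g,\bar g\rangle=0,\qquad\|g_k-\bar g\|^2\le\tfrac12 .$$

A node on the $k$-th arc leaving $z$ has gradient $-g_k$ at $c_z$. For the site nodes choose $s=\frac{1-\alpha}\alpha\bar g$, which is a subgradient because $\|s\|\le1$. The class mean of the subgradients is $\alpha s-(1-\alpha)\bar g=0$. Also,
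$$\|s+g_k\|^2=\|g_k-\bar g\|^2+\|\bar g\|^2/\alpha^2\le1,$$
so (V) holds with $\rho=1$.

For site nodes and arc nodes, respectively,
$$D_v(\theta)\ge\tfrac12\|\theta-c_z\|^2+\Omega\|\theta-c_z\|,\qquad D_v(\theta)=\tfrac12\|\theta-c_z\|^2+\Omega\operatorname{dist}(\theta,[c_z,c_w])^2.\tag{7}$$
This gives (G) with $\zeta=1/2$.

**Step 5: condition (S).** Every arc segment has squared length $2(1+\nu^2)>2R$. Let $\Sigma_z$ be the union, over the arcs $z\to w$, of the piece of $[c_z,c_w]$ that starts at $c_z$ and has length $\sqrt{2R}$.

An interior point of an arc segment has exactly one of its first $\ell$ blocks outside $\{e_0,e_1,e_2\}$. Such a point is not a site point $c_z$, and its blocks determine the arc. The sets $\Sigma_z$ are therefore compact and pairwise disjoint.

Suppose $D_v(\theta)\le R$ for some $v\in\mathcal C_z$. Projection onto $[c_z,c_w]$ does not increase the distance to $c_z$. So by (7), $\theta$ is within $\max\{R/\Omega,\sqrt{R/\Omega}\}$ of $\Sigma_z$. For large $\Omega$ these neighborhoods are disjoint, which proves (S).

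**Step 6: every $K\ge3^\ell$.** Add $K-3^\ell$ classes common to both partitions. In Step 2, use probability $1-p'$ inside each new class and $p'$ for pairs leaving it. In Step 3, give each new class the site loss with subgradient zero, centered at its own new point off all the segments. The checks above are unchanged. For each $K$, the construction works for all sufficiently large multiples $N$ of a fixed integer. ∎

## C Proofs for the Tightened Problem

### C.1 Proof of Theorem 5.1

The tightened problem is a restriction of the unified problem and contains the perfect recovery solution. The last claim therefore follows from [1, Thm. 5.1]. For the other claims, fix a feasible point. We bound $\Phi-\Phi^\star$ one atom at a time.

**Step 1: the fusion term.** This step follows [1, App. C.1]. Let $\eta=1/\max\{\rho,\gamma/K\}$, with $\eta=0$ if both quantities vanish. For $v\in\mathcal C_i$ and $u\in\mathcal C_j$, set
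$$g_{vu}=\begin{cases}-\eta(s_v-s_u),&i=j,\\ (\theta_i^\star-\theta_j^\star)/\|\theta_i^\star-\theta_j^\star\|,&i\ne j.\end{cases}$$
These vectors are antisymmetric. By (V), each is a subgradient of the norm at $\theta_i^\star-\theta_j^\star$. Define
$$\tau_v:=s_v+\frac\gamma n\sum_ug_{vu}=\Big(1-\frac{\gamma\eta}K\Big)(s_v+\omega_i).$$
On each class, the $\tau_v$ have mean zero and pairwise distances at most $r$.

Recall that $\sum_a\lambda_ax_v^a=1$ for every $v$. By the subgradient inequality for the fusion term, the bracket in (1) exceeds its value at the perfect recovery solution by at least
$$\sum_a\lambda_a\sum_i\sum_{v\in\mathcal C_i}x_v^a\big(D_v(\theta^a)+\langle\tau_v,\theta^a-\theta_i^\star\rangle+y_v\big).\tag{8}$$
This holds for any numbers $y_v$ with sum zero, since their total contribution is $\sum_vy_v$.

**Step 2: choosing the dual variables.** For $v\in\mathcal C_i$, take
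$$y_v=\zeta\Big(\|\tau_v\|^2-\frac1N\sum_{u\in\mathcal C_i}\|\tau_u\|^2\Big).$$
For $X\in\mathcal X_N$, the row-sum constraint gives two expressions for the mass leaving class $i$:
$$\Lambda_i:=\frac1N\sum_{v\in\mathcal C_i,\ u\notin\mathcal C_i}X_{uv}=\frac1N\sum_{u,v\in\mathcal C_i}(x_v-X_{uv}).\tag{9}$$
Since $X_{uv}\le\min\{x_u,x_v\}$, we have $\Lambda_i\ge\frac1N\sum_{u,v\in\mathcal C_i}(x_v-x_u)_+$. By (G), $\frac12D_v(\theta)\ge\|\theta-\theta_i^\star\|^2/(8\zeta)$. Lemma D.2 now gives
$$\sum_{v\in\mathcal C_i}x_v\big(D_v(\theta)+\langle\tau_v,\theta-\theta_i^\star\rangle+y_v\big)\ge\frac12\sum_{v\in\mathcal C_i}x_vD_v(\theta)-\zeta r^2\Lambda_i.\tag{10}$$

**Step 3: the graph term.** Let $M_{uv}=1-A_{uv}$. For $L_{uv}\in[0,1]$ we have $|L_{uv}-A_{uv}|=A_{uv}+(2M_{uv}-1)L_{uv}$. All rows of $L$ and of $L^\star$ sum to $N$, so
$$\|L-A\|_1-\|L^\star-A\|_1=2\langle M,L-L^\star\rangle .$$
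Write $u\sim v$ when $u$ and $v$ share a class. Summing over ordered pairs, define
$$E^+(X)=\frac1N\sum_{u\not\sim v}M_{uv}X_{uv},\qquad E^-(X)=\frac1N\sum_{u\sim v}M_{uv}(x_v-X_{uv}).$$
Since $1-L_{uv}=\sum_a\lambda_a(x_v^a-X^a_{uv})$, we have $\langle M,L-L^\star\rangle=N\sum_a\lambda_a(E^+-E^-)(X^a)$. Combining this with (8), (10) and $\mu n=NK\mu$,
$$
\begin{gathered}
\Phi-\Phi^\star\ge N\sum_a\lambda_a\Psi(X^a,\theta^a),\\
\Psi(X,\theta):=2E^+(X)-2E^-(X)+\frac{K\mu}2\sum_vx_vD_v(\theta)-B\sum_i\Lambda_i .
\end{gathered}\tag{11}
$$
Condition (S) has not been used so far.

**Step 4: bounding one atom.** Fix $(X,\theta)$. By (S), there is a class $\mathcal C=\mathcal C_{i_0}$ with $D_v(\theta)>R$ for all $v\notin\mathcal C$. Put $\Lambda=\Lambda_{i_0}$. Using $\operatorname{tr}X=N$, define
$$F:=\sum_{v\notin\mathcal C}x_v=\sum_{u\in\mathcal C}(1-x_u).$$
The rows of $X$ outside $\mathcal C$ are nonnegative and have total sum $NF$. Hence
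$$\Lambda\le F,\qquad\sum_{i\ne i_0}\Lambda_i\le F,\qquad\sum_vx_vD_v(\theta)\ge RF.\tag{12}$$

Each $v\notin\mathcal C$ has at most $pN$ neighbors $u\in\mathcal C$, and $X_{uv}\le x_v$ for each of them. Keeping only the pairs with exactly one end in $\mathcal C$ gives
$$E^+\ge2(\Lambda-pF)_+ .$$

In $E^-$, use $x_v-X_{uv}\le x_v$ for pairs outside $\mathcal C$, and $x_v-X_{uv}\le1-x_u$ for pairs inside $\mathcal C$. Every node has at most $pN$ non-neighbors in its class, so each of the two parts is at most $pF$. Thus $E^-\le2pF$.

Substituting these bounds,
$$\Psi\ge\Big(\frac{K\mu R}2-B-4p\Big)F-\big[B\Lambda-4(\Lambda-pF)_+\big].$$
For $0\le\Lambda\le F$, the square bracket is at most $BpF+(B-4)_+(1-p)F$. Therefore
$$\Psi\ge\frac F2\big[K\mu R-2(1+p)B-8p-2(1-p)(B-4)_+\big]=\frac{\varepsilon F}2.\tag{13}$$

**Step 5: error bound and uniqueness.** Write $F_a$ for the value of $F$ at atom $a$. By (9) and (12),
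$$\|L-L^\star\|_1=2N\sum_a\lambda_a\sum_i\Lambda_i(X^a)\le4N\sum_a\lambda_aF_a .$$
With (11) and (13), this proves $\Phi-\Phi^\star\ge\frac\varepsilon8\|L-L^\star\|_1$.

At a minimizer, every atom has $\Psi=0$ and $F=0$. Then $x=\mathbf 1_{\mathcal C}$, and (3) forces $X=\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top$. For this matrix, $\Psi=\frac{K\mu}2\sum_{v\in\mathcal C}D_v(\theta)$, so (G) forces $\theta=\theta_{i_0}^\star$. Finally, $L_{vv}=1$ gives total weight one to each of these $K$ atoms. ∎

### C.2 Proof of Corollary 5.2

We have $K\mu R=\sigma B$. In case (a), $B=4$ and both terms of the maximum in (4) equal $8+16p$, so $\varepsilon=4(\sigma-2-4p)>0$. In case (b), both terms are at most $4B+8$, so $\varepsilon\ge(\sigma-4)B-8>0$ for large $\mu$.

For $p\ge1/2$, the ratio $\min\{2+4p,4\}/\psi(p)$ equals one. For $p<1/2$, write $\alpha=\alpha_p$ as in App. B, so that the ratio is $(1+2\pi(\alpha))/(1+\alpha^2)$.

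If $\alpha\ge1/2$, this is $(1+\alpha)/(1+\alpha^2)\le6/5$. If $\alpha\le1/2$, it is the Rayleigh quotient of $\left(\begin{smallmatrix}1&1\\1&-2\end{smallmatrix}\right)$ at $(1,\alpha)$, which is at most $(\sqrt{13}-1)/2<1.31$. ∎

### C.3 Proof of Corollary 5.3

Run the construction of App. B.2 twice, with the same large $K$ and $N$. Take the graph from a run with rate $p$ and ratio $1<\psi(p)$. Take the losses from a run with rate $1/2$ and ratio $\sigma<4$. Identify the two node sets so that the first partitions coincide, and call that partition the true one. The second partitions of the two runs give the first two claims. Cor. 5.2(a) gives the third. ∎

### C.4 Proof of Theorem 5.4

Strong convexity gives (G) with $\zeta=1/(2m)$, so (11) holds with $B=K\mu r^2/(2m)$. Fix an atom $(X,\theta)$ and set
$$z_i=\theta-\theta_i^\star,\qquad w_i=\sum_{v\in\mathcal C_i}x_v,\qquad Q=\sum_iw_i\|z_i\|^2 .$$
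Then $\sum_vx_vD_v(\theta)\ge mQ/2$.

The matrix $W_{ij}=\frac1N\mathbf 1_{\mathcal C_i}^\top X\mathbf 1_{\mathcal C_j}$ is nonnegative and positive semidefinite. Its row sums are $w_i$, and $\sum_{j\ne i}W_{ij}=\Lambda_i$. Hence
$$d_{\min}^2\sum_i\Lambda_i\le\sum_{i,j}W_{ij}\|z_i-z_j\|^2=2Q-2\sum_{i,j}W_{ij}\langle z_i,z_j\rangle\le2Q .$$

Let $\mathcal L_i$ be the Laplacian of the missing edges in $\mathcal C_i$, and let $X_{(i)}$ be the corresponding diagonal block of $X$. That graph has degrees at most $pN$, so $\mathcal L_i\preceq2pN(I-\mathbf 1\mathbf 1^\top/N)$. By (9) and $X_{(i)}\succeq0$,
$$E^-=\frac1N\sum_i\langle\mathcal L_i,X_{(i)}\rangle\le2p\sum_i\Lambda_i .$$
Since $E^+\ge0$, we obtain
$$\Psi\ge\Big(\frac{K\mu m}4-\frac{2(B+4p)}{d_{\min}^2}\Big)Q .$$

The coefficient is positive exactly when (5) holds, which proves optimality. At a minimizer, every atom has $Q=0$. The centroids are distinct, so $x$ is then supported on one class $\mathcal C_i$, and $\theta=\theta_i^\star$. Uniqueness follows as in Step 5 of App. C.1. ∎

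### C.5 Proof of Theorem 5.5

Let the nodes be the edges of the cube $\{0,1\}^\ell$, with $\ell\geq2$. Two nodes are adjacent when they share an endpoint, and $\xi_v$ is the midpoint of the edge $v$. Group the edges once by their endpoint of even parity, and once by their endpoint of odd parity. Each partition has $2^{\ell-1}$ classes of size $\ell$.

The classes are cliques, and each node has at most one neighbor in any other class. So both partitions have rate $1/\ell$ and $p_{\max}\le3/\ell$.

Two midpoints in one class are at distance $1/\sqrt2$, so $\rho=m/\sqrt2$. The class of the vertex $z$ has centroid $(1-1/\ell)z+\mathbf 1/(2\ell)$, so $d_{\min}=\sqrt2(1-1/\ell)$. Thus both partitions have $\mathrm{SVR}=2(1-1/\ell)/m$. Taking $\ell$ large completes the proof. ∎

## D Lemmas

In both lemmas, $\mathcal C$ is a set of size $N$, and $(\tau_v)_{v\in\mathcal C}$ are vectors with mean zero and pairwise distances at most $r$. For nonempty $S\subseteq\mathcal C$, let $\bar\tau_S$ be their mean over $S$, and let $V_S=\frac1{|S|}\sum_{v\in S}\|\tau_v-\bar\tau_S\|^2$.

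**Lemma D.1.** *If $|S|=(1-\alpha)N>0$, then*

*(i) $\frac1{|S|}\sum_{v\in S}\|\tau_v\|^2=V_S+\|\bar\tau_S\|^2\le\frac12(1+\alpha^2)r^2$;*

*(ii) $V_{\mathcal C}-V_S+\|\bar\tau_S\|^2\le\alpha r^2$.*

*Proof.* A variance is half the mean squared pairwise distance, so $V_S\le r^2/2$. This settles the case $\alpha=0$.

Otherwise, put $S'=\mathcal C\setminus S$ and $\delta=\|\bar\tau_S-\bar\tau_{S'}\|$. The overall mean is zero, so $\|\bar\tau_S\|=\alpha\delta$. The variance decomposition, and an average of squared distances over $S\times S'$, give
$$V_{\mathcal C}=(1-\alpha)V_S+\alpha V_{S'}+\alpha(1-\alpha)\delta^2,\qquad V_S+V_{S'}+\delta^2\le r^2 .$$
The quantity in (i) is therefore at most $(1-\alpha^2)V_S+\alpha^2r^2\le\frac12(1+\alpha^2)r^2$. The quantity in (ii) equals $\alpha(V_{S'}-V_S+\delta^2)\le\alpha r^2$. ∎

**Lemma D.2.** *Let $\zeta>0$ and $y_v=\zeta(\|\tau_v\|^2-V_{\mathcal C})$. For every $x\in[0,1]^{\mathcal C}$ and every vector $w$,*
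$$\sum_{v\in\mathcal C}x_v\Big(\frac{\|w\|^2}{8\zeta}+\langle\tau_v,w\rangle+y_v\Big)\ge-\frac{\zeta r^2}N\sum_{u,v\in\mathcal C}(x_v-x_u)_+ .$$

*Proof.* Each side is the integral over $h\in[0,1]$ of its value at the indicator of $\{v:x_v>h\}$. It therefore suffices to treat $x=\mathbf 1_S$, and the empty set is trivial.

Completing the square gives $\|w\|^2/(8\zeta)+\langle\bar\tau_S,w\rangle\ge-2\zeta\|\bar\tau_S\|^2$. The mean of $y_v$ over $S$ is $\zeta(V_S+\|\bar\tau_S\|^2-V_{\mathcal C})$. By Lemma D.1(ii), the left side is at least
$$-\zeta|S|\big(V_{\mathcal C}-V_S+\|\bar\tau_S\|^2\big)\ge-\zeta r^2\,\frac{|S|\,|\mathcal C\setminus S|}N ,$$
which equals the right side. ∎
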